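# Arbitrarily Slow Polynomial Rates for Boltzmann Fictitious Self-Play, and a Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious Self-Play was first implemented with Boltzmann policies over Q-values, at a temperature of order $k^{-1/2}$ in iteration $k$. In a matrix game this rule is exponential weights, which converges at a rate of about $k^{-1/2}$. This paper asks whether that rate carries over to the extensive form. We study the full-width process, with exact Q-values and exact averaging, in two-player zero-sum games with perfect recall. The answer depends on the Bellman backup. With the hard backup of Q-learning, for every $d\ge1$ there is a game in which exploitability from the uniform start is $\Theta(k^{-1/(2d+2)})$. Each player moves at most twice in these games. With the soft backup and the same temperatures, exploitability is $O(k^{-1/2}\log k)$ in every game.

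## 1. Introduction

Fictitious play (Brown, 1951) converges in two-player zero-sum games, but it can do so at arbitrarily slow polynomial rates (Abernethy et al., 2026). In matrix games there is a standard remedy. If best responses are replaced by Boltzmann responses at temperature $k^{-1/2}$, the players have low regret and the slowdown disappears.

Heinrich, Lanctot & Silver (2015) brought fictitious play to the extensive form, as the full-width algorithm XFP and the sample-based framework Fictitious Self-Play (FSP). Their implementation of FSP appears to contain this remedy already. It learns Q-values against the opponent's average strategy and responds with a Boltzmann policy at temperature $(1+0.02\sqrt k)^{-1}$. Their theory treats this policy as an approximate best response, which gives convergence without a rate.

We ask whether this smoothing secures a rate in extensive-form games, as it does in matrix games. To isolate the question, we remove all sampling and estimation error.

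Our main result is that two moves per player suffice to rule out every universal polynomial rate. This holds for every non-increasing, polynomially decaying temperature schedule $\tau_k$ for which $k\tau_k$ increases to infinity. The process starts from uniform strategies and involves no tie-breaking.

Our second result locates the cause in the maximum of the Q-learning backup. If it is replaced by a log-sum-exp, the original temperature schedule gives the rate $O(k^{-1/2}\log k)$ in every two-player zero-sum game with perfect recall.

### 1.1. Related work

Daskalakis & Pan (2014) obtained slow rates for exact fictitious play by adversarial tie-breaking. Wang (2025) obtained the rate $k^{-1/3}$ without ties, and Abernethy et al. (2026) obtained arbitrarily small exponents. We borrow their plan of nesting rock-paper-scissors games that are repeatedly reset, and their use of a setup action. Their examples are matrix games, in which the process studied here is fast. Our lower bound therefore needs a different mechanism, in which the smoothing itself drives and resets the inner games.

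The normal-form theory of smoothing is developed by Fudenberg & Levine (1995) and Freund & Schapire (1999). Hart & Mas-Colell (2001) showed that regret-based rules can fail if they do not derive from a potential, and the hard backup has a defect of this kind. D'Amico-Wong et al. (2024) relate Boltzmann Q-learning to counterfactual regret minimization.

Soft backups come from maximum-entropy reinforcement learning (Haarnoja et al., 2017). Our upper bound adapts the usual potential argument for dilated entropies (Hoda et al., 2010) to weights set by the opponent's past play. Fiegel et al. (2023) use related adaptive weights. That bound serves as a contrast, and the main contribution is the lower bound.

## 2. Background

This section fixes notation and defines the process under study.

### 2.1. Extensive-Form

We consider finite two-player zero-sum games with perfect recall. Player $i$ has information states $u\in\mathcal U^i$, actions $\mathcal A(u)$ and expected payoff $R^i$. States that chance never reaches are removed. Let $\bar R$ be the range of the terminal payoffs, and let $|\mathcal U|=|\mathcal U^1|+|\mathcal U^2|$. Let $\ell$ be the largest sum of $\log|\mathcal A(u)|$ over one player's information states along one play.

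Strategies are added and averaged through their realization plans, as in XFP. The exploitability of a profile $\pi$ is
$$\delta(\pi)=\max_{\beta^1}R^1(\beta^1,\pi^2)+\max_{\beta^2}R^2(\pi^1,\beta^2).$$

### 2.2. Reinforcement Learning

An opponent strategy $\pi^{-i}$ turns the game into a Markov decision process $\mathcal M(\pi^{-i})$ on player $i$'s information states. The value $Q(u,a)$ is the expected value of the successor of $(u,a)$. The value of a terminal successor is its payoff. The value of an information state $u$ is
$$\max_aQ(u,a)\quad\text{(hard backup)}\qquad\text{or}\qquad\tau\log\sum_ae^{Q(u,a)/\tau}\quad\text{(soft backup)}.$$
Q-learning and fitted Q iteration estimate the hard values.

### 2.3. Boltzmann Fictitious Play

**Definition 1.** *Boltzmann fictitious play* (BFP) starts from the profile $\pi_1=\beta_1$ that is uniform at every information state. It iterates
$$\beta^i_{k+1}(u,a)\propto e^{Q^i_k(u,a)/\tau_k},\qquad \pi_{k+1}=\frac{k\pi_k+\beta_{k+1}}{k+1}.$$
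In *hard BFP*, $Q^i_k$ is the hard Q-function of $\mathcal M(\pi_k^{-i})$. In *soft BFP*, it is the soft Q-function at temperature $\tau_k$.

Hard BFP is the error-free, full-width version of the FSP implementation described above. In both versions $\beta_{k+1}$ is a $\tau_k\ell$-best response. Hence $\delta(\pi_k)\to0$ whenever $\tau_k\to0$, by Theorem 7 of Heinrich et al. (2015).

**Definition 2.** A schedule of positive temperatures is *regular* if $\tau_k$ is non-increasing, $\tau_k=O(k^{-r})$ for some $r>0$, and $\lambda_k=k\tau_k$ is non-decreasing and unbounded.

Examples are $(1+0.02\sqrt k)^{-1}$ and $k^{-r}$ with $0<r<1$.

## 3. Soft Backups

We begin with the positive result. All proofs are in the appendix.

**Theorem 3.** *Let $\tau_k>0$ be non-increasing and let $M=\bar R+\tau_1\ell$. In every two-player zero-sum game with perfect recall, soft BFP satisfies*
$$\delta(\pi_k)\le\frac2k\Big(M+\ell\sum_{j<k}\tau_j\Big)+\frac{M^2|\mathcal U|\log(1+k)}{k\tau_k}.$$
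*In particular, $\tau_k=\Theta(k^{-1/2})$ gives $\delta(\pi_k)=O(k^{-1/2}\log k)$.*

If no player acts twice in one play, the two backups give the same Q-values.

**Corollary 4.** *The same bound holds for hard BFP in games where each player moves at most once.*

## 4. Hard Backups

This section shows that Corollary 4 fails, for every polynomial rate, once a second move is allowed.

**Theorem 5.** *For every regular schedule and every integer $d\ge1$ there is a two-player zero-sum game with perfect recall, in which each player moves at most twice, such that hard BFP satisfies*
$$\liminf_{k\to\infty}\ \delta(\pi_k)\big/\tau_k^{1/(d+1)}>0.$$
*If moreover $\tau_k=\Theta(k^{-r})$, then $\delta(\pi_k)=\Theta(k^{-r/(d+1)})$.*

Regularity gives $\tau_k\ge\tau_1/k$, so no regular schedule guarantees a polynomial rate with a game-independent exponent.

The players in these games observe nothing about each other. Merging each player's two moves into one therefore leaves the reduced normal form unchanged. For the original schedule, this merger improves the rate from $\Theta(k^{-1/(2d+2)})$ to $O(k^{-1/2}\log k)$.

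### 4.1. Menus

Label the rock-paper-scissors actions $0,1,2$ modulo 3, so that $i+1$ beats $i$. Suppose a player first chooses between $\{0\}$ and $\{1,2\}$, and that action 1 is listed many times at the second move. The repetition delays the switch from 1 to 2. The hard backup ignores repetitions, so the other two switches are not displaced. Each rotation of play then widens the orbit. Repeating action 2 instead narrows it.

We amplify this effect by nesting. An outer game widens an inner orbit during one part of its own rotation and narrows it during the rest. The resulting swing in the inner game's value delays or advances an outer switch, by an amount that grows with the outer orbit.

To make this precise, let $(Jp)_i=p_{i-1}-p_{i+1}$ on $\mathbb R^3$, and let $J$ act blockwise on $\mathbb R^{3j}$. This map is skew-symmetric and takes values in $E^j$, where $E=\{x\in\mathbb R^3:\sum_ix_i=0\}$. All norms are maximum norms.

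A *bundle* is a finite list of feature vectors $\phi$, and a *menu* is a finite list of bundles. Given a vector $w$, choose a bundle with probability proportional to $\exp(\max_{\phi\in\text{bundle}}\phi\cdot w)$. Then choose one of its entries with probability proportional to $\exp(\phi\cdot w)$. Let $\Phi(\mathsf M,w)$ be the mean feature so chosen from the menu $\mathsf M$.

Fix $d$. We define menus $\mathsf M_j^\sigma$ for levels $j\le d$ and *modes* $\sigma\in\{+,-\}$.

At level 1 there are two bundles. The first consists of the unit vector $e_0$. In $\mathsf M_1^+$ the second lists $e_1$ $n_+$ times and $e_2$ once. In $\mathsf M_1^-$ it lists $e_1$ once and $e_2$ $n_-$ times.

For $j\ge2$ let $c=1/100$ and
$$(c_0,c_1,c_2)=\big((1+\gamma_j)c,\ c,\ c/2\big),\qquad 0<\gamma_j<1.$$
Write $(e_i,\xi\mathsf M)$ for the menu obtained from $\mathsf M$ by replacing each $\phi$ with $(e_i,\xi\phi)$. For each $i$, the menu $\mathsf M_j^\sigma$ contains

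- one *fast part* $(e_i,c_i\mathsf M_{j-1}^{\sigma'})$, where $\sigma'=+$ if $(\sigma,i)$ is $(+,0)$ or $(-,2)$, and $\sigma'=-$ otherwise;
- $N_j$ copies of the *slow part* $(e_i,\tfrac12c_i\mathsf M_{j-1}^+)$.

The slow parts take over when the inner orbit is small, and keep it from collapsing. The *label* of a feature is the index $i$ in its first block.

Both modes have the same number of bundles and the same set of features. Features are non-negative, their entries sum to at most 1 in each block, and to at most 2 in total. The value $V_j(w)=\max_\phi\phi\cdot w$ is thus 2-Lipschitz. On $E^j$ it satisfies
$$V_1(x)=\max_ix_i,\qquad V_j(x,y)=\max_i\big(x_i+c_iV_{j-1}(y)\big),$$
and it is positive except at the origin.

### 4.2. Engines

We track cumulative payoffs divided by $\lambda_k$. A lower level sees a mode and a payoff scale that are selected by the levels above it. Annealing appears as a friction $\mu$, and discrete time as a small error in the state used for decisions.

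Each level has constants $K_j\ge1$ and $\varepsilon_j>0$. Its reference point $w_j^*$ consists of the block $(-4K_j,\,2K_j+5,\,2K_j-5)$, followed by $w^*_{j-1}$ if $j\ge2$.

**Definition 6.** A *level-$j$ trajectory* is a Lipschitz path $w:[0,\infty)\to E^j$ with
$$\dot w=J\,\mathbb E_{(\sigma,\omega)\sim\nu_s}\Phi(\mathsf M_j^\sigma,\omega\tilde w)-\mu w\quad\text{a.e.}$$
Here $\nu_s$ is a distribution on $\{+,-\}\times[400^{j-d},1]$, $\tilde w(s)\in E^j$ and $\mu(s)\ge0$, all measurable in $s$. With $m(s)=\nu_s(\sigma=+)$, we require:

- **(T1)** $\|w(0)-w_j^*\|\le2$ and $\|\tilde w-w\|\le1$.
- **(T2)** $\mu(1+\|w\|)\le\varepsilon_j$.
- **(T3)** $m\ge1-\varepsilon_j$ whenever $V_j(w)\le4K_j$.

Write $V(s)=V_j(w(s))$ and $\theta_j=(j-1)/j$.

**Definition 7.** Level $j$ is an *engine* if there is $g_j>0$ such that every trajectory has times $s_0<s_1<\cdots$ with the following properties. We call $[s_n,s_{n+1}]$ a *cycle* and $h_n=V(s_n)$ its *height*.

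- **(C0)** $s_0\le K_j$, and $V\le3K_j$ on $[0,s_0]$. Each cycle has $h_n\ge K_j$, length in $[h_n,18h_n]$, and $V\in[h_n/2,2h_n]$ throughout.
- **(C1)** $h_{n+1}-h_n\le g_jh_n^{\theta_j}$.
- **(C2)** $h_{n+1}-h_n\le-10^{11}g_jh_n^{\theta_j}$ if $m\le\varepsilon_j$ throughout the cycle.
- **(C3)** $h_{n+1}-h_n\ge\varepsilon_jh_n^{\theta_j}$ if $m\ge1-\varepsilon_j$ and $\mu\le\varepsilon_jh_n^{\theta_j-2}$ throughout the cycle.

An engine grows in mode $+$ and shrinks much faster in mode $-$. The next lemma expresses this in terms of elapsed time.

**Lemma 8.** *If level $j$ is an engine, there is a constant $C_j$ such that the following hold for every trajectory and every interval $[s,s']$ of length $T$.*

- **(E1)** $V(s')\le8V(s)+8(g_jT)^{\theta_{j+1}}+C_j$.
- **(E2)** *Let $H>0$, $T\ge C_j$ and $V(s)\le3000(g_jT)^{\theta_{j+1}}$. If $m\le\varepsilon_j$ at all times of the interval at which $V\ge H$, then $V(s')\le8H$.*
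- **(E3)** *If $T\ge C_j$, and $m\ge1-\varepsilon_j$ and $\mu\le1/T$ on the interval, then $V(s')\ge T^{\theta_{j+1}}/C_j$.*

The growth of one level over time becomes the gain per cycle of the next level. This yields an induction.

**Lemma 9.** *The constants $n_\pm,N_j,\gamma_j,K_j,\varepsilon_j$ can be chosen so that all levels $j\le d$ are engines.*

### 4.3. The Game

Let $\mathsf M_d^+$ have $n$ bundles, let $w^*=w_d^*$, and let $k_0$ be a large integer. A player's first move is one of these bundles, one of $n$ copies of *wait*, or one of $n$ copies of *start*. After a bundle, the second move selects one of its entries. Neither player observes the other's moves. The row player's payoffs are:

| | $\phi'$ | wait | start |
|---|---|---|---|
| $\phi$ | $\phi\cdot J\phi'$ | $4$ | $3k_0+3\lambda_{k_0}\phi\cdot w^*$ |
| wait | $-4$ | $0$ | $15k_0$ |
| start | $-3k_0-3\lambda_{k_0}\phi'\cdot w^*$ | $-15k_0$ | $0$ |

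The initial weight on *start* loads the reference point, and *wait* holds the process until the temperature is low. After that, hard BFP follows a level-$d$ trajectory in mode $+$, and (E3) gives Theorem 5.

## 5. Conclusion

Boltzmann responses give fictitious play a universal polynomial rate in zero-sum matrix games. In the extensive form, soft backups preserve such a rate. Hard backups lose it for every regular schedule, already with two moves per player. This gives a worst-case reason to use soft Q-learning in FSP.

Both theorems concern the full-width process. The slow games depend on the schedule, have unnormalized payoffs and repeat some actions very many times. We have not determined how large the effect is in poker, or how it interacts with sampling error.

## A. Proofs

### A.1. Proof of Theorem 3

Fix a player $i$ and shift their payoffs into $[0,\bar R]$. This changes neither their policies nor their regret. Let $y_k$ be the realization plan of $\beta_k^{-i}$, and let $Y_k=y_1+\dots+y_k$.

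For a non-negative combination $Y$ of opponent plans, weight each state by its chance probability times its weight under $Y$. Let $\rho_Y(u)$ be the total weight of the states in $u$. Let $R_Y(u,a)$ be the weighted payoff of the terminal states at which $(u,a)$ was the player's last decision. Both are linear in $Y$, and $\rho_y(u)\le1$ for a single plan $y$. Define
$$q_Y(u,a)=R_Y(u,a)+\sum_{u'}v_Y(u'),\qquad v_Y(u)=\max_b\big\{b\cdot q_Y(u,\cdot)+\tau\rho_Y(u)\operatorname{Ent}(b)\big\}.$$
Here $u'$ ranges over the player's information states that directly follow $(u,a)$, $b$ ranges over action distributions, and $\operatorname{Ent}$ is entropy. For $Y=Y_k$ and $\tau=\tau_k$, the ratio $q_Y/\rho_Y$ is the soft Q-function and the maximizer is $\beta^i_{k+1}(u)$.

Let $\Psi_\tau(Y)$ be defined like $q_Y$, at the empty sequence. It is the largest payoff plus entropy bonus that a strategy can earn against $Y$. So it is non-decreasing in $\tau$ and bounds the best-response payoff against $Y$. Likewise, $q_Y(u,a)$ is a maximum of linear functions of $Y$ with values in $[0,M\rho_Y(u)]$.

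Fix $\tau=\tau_k$ and $u$. Let $q,v,\rho,b$ denote the values and the maximizer at $Y_k$. Let primes denote those at $Y_{k+1}$, and put $e=\rho'-\rho$. The Gibbs variational identity gives
$$v'-v=b\cdot(q'-q)+\tau e\operatorname{Ent}(b)+\tau\rho'\operatorname{KL}(b\|b').$$
The entries of $q'-q$ lie in $[0,Me]$. Hence those of $q'/\rho'-q/\rho=(q'-q-eq/\rho)/\rho'$ lie in $[-Me/\rho',Me/\rho']$. Hoeffding's lemma and $e\le\min(1,\rho')$ give
$$\tau\rho'\operatorname{KL}(b\|b')\le\frac{M^2e^2}{2\tau\rho'}\le\frac{M^2e}{\tau(1+\rho')}\le\frac{M^2}\tau\log\frac{1+\rho'}{1+\rho}.$$
Sum over $u$, weighting by the realization probabilities of $\beta_{k+1}^i$, which are at most 1. This yields
$$\Psi_{\tau_k}(Y_{k+1})-\Psi_{\tau_k}(Y_k)\le R^i(\beta_{k+1})+\tau_k\ell+\frac{M^2}{\tau_k}\sum_u\log\frac{1+\rho_{Y_{k+1}}(u)}{1+\rho_{Y_k}(u)}.$$
Now sum over iterations, using $\Psi_{\tau_1}(Y_1)\le M$ and monotonicity in $\tau$. The player's regret after $k$ iterations is at most
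$$M+\ell\sum_{j<k}\tau_j+M^2|\mathcal U^i|\log(1+k)/\tau_k.$$
The two players' regrets add up to $k\,\delta(\pi_k)$. ∎

### A.2. Proof of Lemma 8

Drop the index $j$ from the constants, and put $P=2-\theta_j=1/\theta_{j+1}\in(1,2]$. By (C0) and the mean value theorem, $h_{n+1}^P-h_n^P$ equals $(h_{n+1}-h_n)h_n^{P-1}$ times a factor in $[1/2,4]$. Over a cycle of length $t$, the change in $h^P$ is therefore

- at most $4gt$ always;
- at most $-10^{11}gt/36$ under the hypothesis of (C2);
- at least $\varepsilon t/36$ under the hypothesis of (C3).

Call $h_n$ *recorded* if $s_n\in[s,s']$. If no height is recorded, then $V(s')\le\max(4V(s),3K)$, which gives (E1). If also $T>K$, the interval lies within one cycle, so $V(s),V(s')\ge T/36$. For large $T$ this gives (E3) and contradicts the hypothesis of (E2).

Now suppose some height is recorded. The first is at most $\max(4V(s),3K)$, and $V(s')$ is within a factor 2 of the last. Complete cycles cover all of $[s,s']$ except a length of at most $K+54h_{\max}$, where $h_{\max}$ is the largest recorded height.

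*(E1).* The last recorded height exceeds the first by at most $(4gT)^{1/P}\le4(gT)^{1/P}$.

*(E2).* Let $T$ be large, and suppose all recorded heights are at least $2H$. Then (C2) applies to all complete cycles. The heights decrease from at most $12000(gT)^{1/P}=o(T)$, so complete cycles cover at least $T/2$. This gives $12000^2gT\ge10^{11}gT/72$, which is false. Hence some recorded height is below $2H$. By (C0) and (C2), all later recorded heights are below $4H$.

*(E3).* Let $h_*=(\varepsilon T/73)^{1/P}$. Then (C3) applies to every complete cycle of height below $h_*$. If all recorded heights were below $h_*=o(T)$, then for large $T$ the quantity $h^P$ would increase by at least $\varepsilon T/72>h_*^P$, which is impossible. So some recorded height is at least $h_*$. By (C0) and (C3), all later ones are at least $h_*/2$. Thus $V(s')\ge h_*/4$. ∎

### A.3. One Rotation

Let $\kappa=400^{-d}$. For $q\in\mathbb R^3$, a label maximizing $q_i$ is a *leader*, and $\Delta_l=\max_iq_i-q_l$ is the *gap* of label $l$. A *phase* is a maximal interval with a given leader.

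**Lemma 10.** *Let $\dot q=Jp+f$, where $\|f\|\le1/100$ and $p(s)$ is a probability vector with*
$$p_l\le e^{L-\kappa\Delta_l}\tag{1}$$
*for some $L\ge1$. Suppose that initially $q_1=q_2=q_0+D$ with $D\ge10^5L/\kappa$. Then phases $2,0,1$ follow in this order, after which labels 1 and 2 again tie for the lead. Each phase lasts between $D/2$ and $2D$.*

*During a phase, the two gaps of the non-leaders are never both below $D/4$. The previous leader's gap crosses $[0,D/4]$ once, upwards, at the beginning of the phase. The next leader's gap crosses it once, downwards, at the end. Both crossings have speed in $[0.9,1.1]$.*

*Proof.* In phase $i$, up to errors of at most $0.02$,
$$\dot\Delta_{i-1}=1-3p_{i+1},\qquad\dot\Delta_{i+1}=-(1-3p_{i-1}).$$
A label with gap at least $z=(L+5)/\kappa$ has probability below $0.01$. While one gap is at least $z$, the other therefore moves in the stated direction at a speed in $[0.95,1.02]$. No gap ever moves faster than $2.02$.

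Suppose a phase starts with $\Delta_{i-1}=0$ and $\Delta_{i+1}=D'\ge1000z$. Within time $z/0.95$, $\Delta_{i-1}$ reaches $z$. Both gaps then move at speeds in $[0.95,1.02]$ until $\Delta_{i+1}=z$. Within a further $z/0.95$, $\Delta_{i+1}$ reaches zero. The length of the phase, and the sum of the gaps throughout it, lie in $[0.9D',1.1D']$. Applying this three times proves the lemma. ∎

Consequently, for every non-increasing $F\ge0$ and every non-leader $l$,
$$\int_{\text{phase}}F(\Delta_l)\,ds\le\frac{10}9\int_0^\infty F+2D\,F(D/4).\tag{2}$$

### A.4. Proof of Lemma 9

We treat the levels in increasing order and drop the index $j$. At each level we first fix the menu, then take $K$ large, and finally take $\varepsilon\le10^{-3}$ small. Implied constants do not depend on $K$, $\varepsilon$ or the trajectory.

**Common part.** Write $w=(x,y)$, $U=V_{j-1}(y)$ and $q_i=x_i+c_iU$. At level 1 set $U=0$ and $q=x$. Then $V=\max_iq_i$. Let $p$ be the law of the chosen label, so that $\dot x=Jp-\mu x$. Since $\|\dot y\|\le2c+\varepsilon$, we have $|\dot U|\le1/20$. Thus $\dot q=Jp+f$, with $f_i=c_i\dot U-\mu x_i$ and $\|f\|\le1/100$. We verify (1) below, with $L$ independent of $K$.

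Initially $6\le q_1-q_2=O(1)$, while label 0 has gap at least $5K$. So $q_2-q_1$ increases at speed at least $0.9$, and vanishes at a time $s_0=O(1)$. At that time $h_0=2K+O(1)$ and $U=O(1)$.

Suppose inductively that at time $s_n$ we have $q_1=q_2=V=h\ge K$ and $U\le C_U$, for a constant $C_U$ specified below. Since $\sum_ix_i=0$, Lemma 10 applies with $D\in[2h,3h]$. It defines $s_{n+1}$, and each phase lasts between $h$ and $6h$. With $i$ denoting the current leader,
$$V(s)-h=G(s)-\int_{s_n}^s\mu x_i,\qquad G(s)=\int_{s_n}^s\big(p_{i-1}-p_{i+1}+c_i\dot U\big).$$
We will prove the following, for $\theta=\theta_j$ and constants $g,g_0>0$.

- **(a)** On the cycle, $U$ and $|G|$ are $O(h^\theta)$. Also $U(s_{n+1})\le C_U$.
- **(b)** $G(s_{n+1})\le gh^\theta$. If $m\le\varepsilon$ throughout, then $G(s_{n+1})\le-10^{11}gh^\theta$. If $m\ge1-\varepsilon$ throughout, then $G(s_{n+1})\ge g_0h^\theta$.

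These statements suffice. By (T2) the friction integral is at most $18\varepsilon h$ in absolute value. So (a) gives $V\in[h/2,2h]$ and $0\le x_i\le2h$ for the leader. The friction integral therefore lies in $[0,36\bar\mu h^2]$, where $\bar\mu$ is the supremum of $\mu$ on the cycle. Then (b) gives (C1) and (C2), and it gives (C3) if $37\varepsilon\le g_0$.

It remains to check $h_{n+1}\ge K$. This is immediate if $h\ge2K$. Otherwise $V\le4K$ on the cycle, so (T3) and (b) give $h_{n+1}-h\ge g_0-144\varepsilon K^2>0$.

**Level 1.** Let $b=\log n_+$ and $B=\log n_-$, with $B\ge b\ge8$. Fix $(\sigma,\omega)$ and consider the conditional law of the label. The state error changes score differences by at most 4. Multiplying the bounds on the probabilities of the two moves gives (1) with $L=B+4$.

Call two cases *exceptional*: label 1 during phase 2 in mode $+$, and label 2 during phase 1 in mode $-$. In every other case a non-leader $l$ satisfies
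$$p_l\le e^{4-\kappa\Delta_l/2}.\tag{3}$$
To see this, compare the two bundles if $l=0$, or if 0 leads and $l$ is second. If $l$ and the leader are 1 and 2 in some order, compare the entries of their common bundle. In the remaining case $l$ is last, so $\Delta_l\ge D/4\ge2B/\kappa$, and (1) implies (3).

In an exceptional case, let $b'$ be $b$ in mode $+$ and $B$ in mode $-$. Then $p_l\le e^{b'+4-\kappa\Delta_l}$. Moreover $p_l\ge1/3$ whenever $\Delta_l\le b'-4$, since label $l$ then has at least half the probability of its bundle and $p_0<0.01$.

Now average over $\nu_s$ and integrate, using (2) and the crossing speeds. The non-exceptional terms contribute an amount bounded in terms of $d$ alone. The exceptional term of mode $+$ enters $G$ positively, and that of mode $-$ negatively. So for a constant $A$ depending only on $d$,
$$\begin{aligned}
G(s_{n+1})&\le Ab&&\text{always},\\
G(s_{n+1})&\le Ab-B/A&&\text{if }m\le1/2\text{ throughout},\\
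G(s_{n+1})&\ge b/A-A&&\text{if }m\ge1-1/B\text{ throughout}.
\end{aligned}$$
Choose $n_+$ with $b/A-A\ge1$, and set $g=Ab$ and $g_0=1$. Choose $n_-$ with $B/A\ge(10^{11}+1)g$, and take $\varepsilon\le1/B$. This proves (b). Statement (a) follows from (1) and (2), with $C_U=0$.

**Level $j\ge2$.** Primes on $K',\varepsilon',g',C'$ denote the constants of level $j-1$. Lemma 8 holds at that level with exponent $\theta=\theta_j$.

*The lower trajectory.* Let $n'$ be the number of bundles at level $j-1$, and let $\tilde U=V_{j-1}(\tilde y)$, so that $|\tilde U-U|\le2$. Given $(\sigma,\omega)$ and the label, the odds of the fast part against the slow parts lie between
$$e^{\kappa\tilde U/2}/(n'N)\qquad\text{and}\qquad n'e^{\tilde U}/N.$$
Choose $N$ so that the fast part has probability at most $\varepsilon'/8$ whenever $U\le4K'$. Then choose $H$ so that the slow parts have probability at most $\varepsilon'/24$ whenever $U\ge H$. Comparing bundles gives (1), with $L$ equal to 4 plus the logarithm of the number of bundles at level $j$.

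Let $\xi\in[c/4,2c]$ be the scale and $\sigma'$ the mode of the selected part. Conditional on that part, the choice follows the two-move rule of the lower menu. Hence
$$\dot y=J\,\mathbb E\big[\xi\,\Phi(\mathsf M_{j-1}^{\sigma'},\omega\xi\tilde y)\big]-\mu y.$$
Put $v=\mathbb E\xi$. Pass to the clock $\int v\,ds$, and reweight the law of $(\sigma',\omega\xi)$ by $\xi/v\le8$. Let $m'$ be the resulting probability of mode $+$.

In this clock $y$ is a level-$(j-1)$ trajectory with friction $\mu/v$. Condition (T1) is inherited, (T2) holds if $4\varepsilon/c\le\varepsilon'$, and (T3) holds by the choice of $N$.

*Proof of (a).* By Lemma 10 there is a constant $t_0$ such that the leader has probability at least $1-\varepsilon'/24$ outside the first and last $t_0$ time units of a phase. Call the remaining part its *core*. In the lower clock a core lasts between $ch/8$ and $12ch$, and the whole cycle lasts at most $36ch$. By (E1), throughout the cycle and for large $K$,
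$$U\le8C_U+8(36g'ch)^\theta+C'\le3000(g'ch/8)^\theta=:A_1h^\theta.\tag{4}$$
So the size condition of (E2) holds at the start of every core.

In the core of phase 1, the lower mode is $+$ only if a non-leader or a slow part is chosen. Thus $m'\le\varepsilon'$ there whenever $U\ge H$. By (E2), $U(s_{n+1})\le8H+t_0$. We take $C_U$ to be the larger of this number and the bound on $U(s_0)$.

By (1) and (2), $\int|p_{i-1}-p_{i+1}|=O(1)$. Together with (4), this proves (a).

*Proof of (b).* Let $U_2$ and $U_0$ be the values of $U$ at the ends of phases 2 and 0. Integrating $c_i\dot U$ phase by phase gives
$$G(s_{n+1})=\gamma c\,U_0-(\tfrac12+\gamma)c\,U_2+O(1).\tag{5}$$
By (a), $\|w\|\ge V/2\ge h/4$. The lower friction is therefore at most $16\varepsilon/(ch)\le1/(12ch)$, so the friction condition of (E3) holds in every core. Put $A_2=(c/8)^\theta/C'$, and note that $\varepsilon\le\varepsilon'/24$.

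Suppose $m\ge1-\varepsilon$. In the core of phase 2, the lower mode is $+$ only if $\sigma=-$, a non-leader is chosen, or a slow part is chosen. So $m'\le\varepsilon'$ whenever $U\ge H$, and (E2) gives $U_2=O(1)$. In the core of phase 0 we have $m'\ge1-\varepsilon'$, so (E3) gives $U_0\ge A_2h^\theta-t_0$.

Suppose instead $m\le\varepsilon$. Then $m'\ge1-\varepsilon'$ in the core of phase 2, so $U_2\ge A_2h^\theta-t_0$.

The constants $A_1,A_2$ do not depend on $\gamma$. Set $g=2\gamma cA_1$ and $g_0=\gamma cA_2/2$, and choose $\gamma$ so small that $(10^{11}+1)g\le cA_2/2$. Since $\theta>0$, a large $K$ makes the bounded terms negligible. Then (4) and (5) give all three claims of (b). ∎

### A.5. Proof of Theorem 5

Fix the menus from Lemma 9 and write $V=V_d$. By symmetry, both players use the same strategy at every iteration. Their Boltzmann exponents are cumulative payoffs divided by $\lambda_k$. In the first three steps, $o(1)$ refers to $k_0\to\infty$ and is uniform in $k$.

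Let $a_k$ and $b_k$ be the total probabilities of *start* and *wait* in $\beta_1,\dots,\beta_k$. Let $F_k$ be the sum of their mean features, counting these two actions as zero. Let $\chi_k$ be the probability that $\beta_{k+1}$ selects a bundle. Put
$$W_k=JF_k+\lambda_{k_0}w^*,\qquad\tilde W_k=JF_k+3a_k\lambda_{k_0}w^*.$$
The cumulative payoff of $\phi$ is $\phi\cdot\tilde W_k+4b_k+3k_0a_k$. Hence
$$W_{k+1}=W_k+\chi_kJ\Phi_k,\qquad\Phi_k=\Phi(\mathsf M_d^+,\tilde W_k/\lambda_k).$$

*Step 1: the start.* For large $k_0$, every other strategy beats *start* by at least $2k_0$. The best cumulative payoff is non-negative, by skew-symmetry. As long as $a_k\le1/2$, the probability of *start* in $\beta_{k+1}$ is thus at most $ne^{-k_0/\tau_k}$. By regularity, the sum of these bounds is exponentially small in $k_0$. By induction, so is $a_k-1/3$. In particular $\tilde W_k=W_k+o(1)$.

The lead of the best bundle over *wait* is
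$$\Gamma_k=V(\tilde W_k)+4(k-a_k)-12k_0a_k=V(W_k)+4(k-k_0)-\tfrac43+o(1).$$
It starts negative. It increases by at least 1 per iteration, because $V(W_k)$ changes by at most 2. Let $k_1\le k_0+1$ be the first iteration with $\Gamma_k\ge0$.

For $k<k_1$ we have $\chi_k\le e^{\Gamma_k/\lambda_k}\le e^{-(k_1-1-k)/\lambda_{k_0}}$. Therefore $\|JF_{k_1}\|\le\lambda_{k_0}+2$. Then $\Gamma_{k_1}\ge0$ gives $|k_1-k_0|=O(\lambda_{k_0})=o(k_0)$, and regularity gives $\lambda_{k_1}/\lambda_{k_0}\to1$. So for large $k_0$,
$$\|W_{k_1}/\lambda_{k_1}-w^*\|\le2.$$
For $k\ge k_1$, some bundle is a best first move, so $\chi_k\ge1/(3n)$.

*Step 2: average payoffs stay small.* Let $z_k=W_k/k$. We show that $\sup_{k\ge k_1}\|z_k\|=o(1)$, using the Lyapunov argument for best-response dynamics (Hofbauer & Sorin, 2006). We have $z_{k_1}=o(1)$ and
$$z_{k+1}-z_k=\frac{\chi_kJ\Phi_k-z_k}{k+1},\qquad\Phi_k\cdot z_k\ge V(z_k)-o(1).$$
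Suppose that $V(z_k)$ reaches some fixed $\eta>0$ along a sequence $k_0\to\infty$. In the time $\log k$, the interpolated paths are uniformly Lipschitz. So an interval of fixed positive length precedes the first hitting time.

On that interval, take a subsequence along which $z$ converges uniformly and $\chi$ and $\chi\Phi$ converge weak-star. The limit satisfies $\dot z=\chi J\Phi-z$, where $\Phi$ lies in the convex hull of the features and $\Phi\cdot z=V(z)$ a.e. By the envelope argument and skew-symmetry, $\frac d{dt}V(z)=\Phi\cdot\dot z=-V(z)$ a.e. But $V(z)\le\eta$ on the interval, with equality at its end, a contradiction. The claim follows, because $V$ is positively homogeneous and positive away from the origin.

*Step 3: the trajectory.* For real $t\ge k_1$, interpolate $W$ and $\lambda$ linearly and set $w=W/\lambda$. On $[k,k+1]$ use the clock $ds=\chi_k\,dt/\lambda(t)$, with $s=0$ at $k_1$. This clock tends to infinity, and
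$$\frac{dw}{ds}=J\Phi(\mathsf M_d^+,\tilde w)-\mu w,\qquad\tilde w=\frac{\tilde W_k}{\lambda_k},\qquad0\le\mu=\frac{\lambda_{k+1}-\lambda_k}{\chi_k}\le3n\tau_k.$$
By Step 2, $\mu(1+\|w\|)=o(1)$. Thus $w$ moves by $O(1/\lambda_k)$ per iteration, and $\|\tilde w-w\|=o(1)$. Fix $k_0$ large enough that $w$ is a level-$d$ trajectory, with $m=1$.

*Step 4: the rate.* Let $k$ be large and put $T=1/(7n\tau_k)$. Between iterations $\lceil k/2\rceil$ and $k$, the clock advances by at least $(k/2-1)/(3n\lambda_k)\ge T$. On that stretch $\mu\le6n\tau_k\le1/T$. By (E3),
$$V(W_k/\lambda_k)\ge(7n\tau_k)^{-d/(d+1)}/C_d.$$
Exploitability is twice the best average payoff, so
$$\delta(\pi_k)=\frac2k\Big(V(\tilde W_k)+4b_k+3k_0a_k\Big)\ge2\tau_k\big(V(W_k/\lambda_k)-2\big).$$
This proves the lower bound.

Finally, let $\tau_k=\Theta(k^{-r})$. The clock at iteration $k$ is $O(k^r)$, so (E1) gives $V(W_k/\lambda_k)=O(k^{rd/(d+1)})$. For $k\ge k_1$, the probability of *wait* is at most $ne^{-(k-k_1)/\lambda_k}$, so $b_k$ is bounded. The formula for $\delta(\pi_k)$ then gives $\delta(\pi_k)=O(k^{-r/(d+1)})$. ∎
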